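\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ulb}{U^{\lambda,b}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sharp step-size limits for reflected Langevin sampling\\ in low-photon imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
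The reflected Moreau--Yosida unadjusted Langevin algorithm (R-MYULA) of Melidonis, Dobson, Altmann, Pereyra and Zygalakis handles Poisson, binomial and geometric data by adding a small shift $b$ to the intensities. Its step $\delta$ is then kept below an inverse Lipschitz constant of order $b^2$. This paper determines how far that restriction can be relaxed, for a fixed proper posterior with a non-negative forward operator and a convex Lipschitz regulariser such as total variation. We give a necessary and sufficient condition for the invariant law to converge to the posterior, together with its moments of a given order, as the algorithmic parameters vanish. If every detector sees at least four pixels, the law, mean and covariance converge with no relation between $\delta$ and $b$. If some pixel is observed on its own with a total count of one, the thresholds are $\delta=o(\log^{-2}(1/b))$, $\delta=o(b^{2/3})$ and $\delta=o(b^{4/5})$ respectively. In that case we also prove an order barrier: leaving aside the smoothing of the prior, the bias in total variation distance is at least $c\delta^{3/4}$ for every shift $b\le1$. For denoising and inpainting the exponent $3/4$ is sharp, and accuracy $\varepsilon$ is reached in $\varepsilon^{-4/3-o(1)}$ iterations, whereas the Lipschitz rule forces steps of size $O(\varepsilon^2)$. By contrast, the spectral gap of the Metropolised algorithm is exponentially small in $\delta/b^2$.
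\end{abstract}

\noindent{\footnotesize\textbf{Key words.} Low-photon imaging, Markov chain Monte Carlo, reflected Langevin algorithms, singular drift, lower bounds.}

\section{Introduction}

In photon-limited imaging, a detector that has recorded a photon rules out every image that would leave it in the dark. The posterior density therefore vanishes on certain faces of the non-negative orthant, and the gradient of its logarithm is unbounded near them. At low counts the posterior has appreciable mass close to these faces, so a sampler must visit them.

Melidonis, Dobson, Altmann, Pereyra and Zygalakis \cite{MDAPZ} deal with this by adding a shift $b>0$ to the intensities, smoothing the prior with a parameter $\lambda$, and reflecting the Langevin diffusion at the boundary. They prove that the regularised posterior converges to the true one as $b,\lambda\to0$, and that the reflected diffusion is exponentially ergodic. Their basic discretisation, R-MYULA, and its Metropolised version, R-PMALA, are run with a step $\delta\le1/L$, where $L$ is the Lipschitz constant of the drift. Since $L$ grows at least like $b^{-2}$, a small shift is expensive. Section 4.1 of \cite{MDAPZ} identifies this restriction as a principal drawback of both methods.

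Later work has met the same difficulty. Ehrhardt, Kuger and Sch\"onlieb \cite[Section 4.5]{EKS} find the step $1/L$ impractical for low-count Poisson data. Klatzer et al.\ \cite[Section 4.2]{KMPZ} run a projected variant at twenty times that step on empirical grounds. The available theory does not say which larger steps are legitimate, because its bounds involve either $L$ or the squared supremum of the drift, and both are at least of order $b^{-2}$.

Here we find the admissible range exactly, for a fixed proper posterior with a convex Lipschitz regulariser. The obstruction is a rare event: the chain lands close to a singular face, is thrown a long way, and takes a long time to return. Its effect is governed by two integers, the number $k$ of pixels seen by a detector and the number $Y$ of photons recorded. We show that the invariant law converges, together with its moments of order $p$, if and only if
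\[
\delta^{\,p+Y/2}\int_b^1 r^{\,k-p-2}\,dr\longrightarrow0
\]
for each minimal detector footprint (Theorem \ref{thm:region}). Thus blur, which makes the inverse problem harder, makes the sampler more robust. When a footprint has $k=Y=1$, the shift and the overshoot cannot both be made small, and no tuning of $b$ gives an order above $3/4$ in total variation (Theorem \ref{thm:lower}). For denoising and inpainting this exponent is sharp (Theorem \ref{thm:upper}).

Section \ref{sec:problem} specifies the models and the sampler. Section \ref{sec:results} states the results and relates them to earlier work, and Section \ref{sec:guide} applies them to the three imaging problems of \cite{MDAPZ}. Proofs are collected in the appendices.

\section{Problem Statement}\label{sec:problem}

\subsection{Observation models}

Let $A\in\R_+^{m\times n}$ have non-zero rows $a_1,\dots,a_m$, and let $y_1,\dots,y_m\in\mathbb N_0$ be photon counts, not all zero. The posterior is $\pi\propto e^{-U}$ on $\R_+^n$, where
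\[
U(x)=\sum_{i=1}^mF_i(\ip{a_i}{x})+g(x).
\]
The following conditions are assumed throughout.

\begin{hypothesis}\label{hyp}
(i) Each $F_i$ is convex on $(0,\infty)$, and $F_i(z)=-y_i\log z+\tilde F_i(z)$, where $\tilde F_i\in C^2([0,\infty))$ has bounded first and second derivatives. (ii) The function $g:\R^n\to\R$ is convex and globally Lipschitz. (iii) The function $e^{-U}$ is integrable on $\R_+^n$.
\end{hypothesis}

Condition (i) covers the three likelihoods of \cite{MDAPZ}. The Poisson model has $F_i(z)=z-y_i\log z$. The binomial model with $t_i$ repetitions has $F_i(z)=(t_i-y_i)z-y_i\log(1-e^{-z})$. The geometric model has the same form, with every $y_i=1$. Condition (ii) covers total-variation and $\ell_1$ priors.

The \emph{footprint} of detector $i$ is $S_i=\{j:A_{ij}>0\}$. Let $\cS$ be the family of sets that are minimal, under inclusion, among the footprints with $y_i>0$. For $S\in\cS$ define
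\[
k_S=\#S,\qquad Y_S=\sum_{i:\,S_i=S}y_i .
\]
The face $\{x_S=0\}$ has codimension $k_S$, and $\pi$ vanishes to order $Y_S$ at its generic points.

\subsection{The reflected sampler}

We write $|x|$ for the componentwise absolute value and $\|x\|$ for the Euclidean norm. Let $g^\lambda(x)=\min_z\{g(z)+\|z-x\|^2/(2\lambda)\}$, and set
\[
\Ulb(x)=\sum_{i=1}^mF_i(\ip{a_i}{x}+b)+g^\lambda(x),\qquad \pi^{\lambda,b}\propto e^{-\Ulb},\qquad \pi^\lambda=\pi^{\lambda,0}.
\]
One iteration of R-MYULA \cite[Algorithm 1]{MDAPZ} is
\begin{equation}\label{eq:alg}
X'=\bigl|X-\delta\nabla\Ulb(X)+\sqrt{2\delta}\,Z\bigr|,\qquad Z\sim\mathcal N(0,I_n).
\end{equation}
We allow any $\delta,b,\lambda\in(0,1]$ and impose no relation between them. Unless stated otherwise, the positive constants $c,C,\delta_0$ depend on the model, including its dimension, and on any fixed exponents. They never depend on $\delta$, $b$ or $\lambda$.

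For $p\ge0$ and a signed measure $\nu$, let
\[
\|\nu\|_{(p)}=\int\max\{1,\|x\|\}^p\,d|\nu|,\qquad \|\nu\|_{TV}=\|\nu\|_{(0)}.
\]
For probability measures on $\R_+^n$, convergence in $\|\cdot\|_{(1)}$ means convergence in total variation together with the mean, and $\|\cdot\|_{(2)}$ adds the covariance. Since $0\le g-g^\lambda\le C\lambda$,
\begin{equation}\label{eq:lambda}
\|\pi^\lambda-\pi\|_{(p)}\le C\lambda .
\end{equation}

The chain is stable for all parameter values, so the question is what it converges to.

\begin{lemma}\label{lem:erg}
The chain \eqref{eq:alg} has a unique invariant law $\mu=\mu_{\delta,b,\lambda}$, and $\mu$ has an exponential moment. If $b\ge\delta$, the law $\mu_l^x$ after $l$ iterations from $x$ satisfies
\[
\|\mu_l^x-\mu\|_{TV}\le Ce^{C\|x\|}e^{-cl\delta}.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:erg}.
\end{proof}

\section{Step-size limits}\label{sec:results}

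\subsection{The region of consistency}

We first give an informal account. Fix $S\in\cS$, drop the subscript, and suppose that $b\ll\delta$. The noise smooths $\mu$ on the scale $\sqrt\delta$, so its density near $\{x_S=0\}$ levels off at height $\delta^{Y/2}$. From a distance $r\in(b,\delta)$ the drift throws the chain to a distance $\delta/r$. It returns at a speed of order $\delta$ per iteration, which takes about $1/r$ iterations. These excursions should therefore contribute $\int\delta^{Y/2}r^{k-1}(\delta/r)^p\,r^{-1}dr$ to the $p$th moment. This suggests the quantity
\begin{equation}\label{eq:Ep}
\cE_p(\delta,b)=\sum_{S\in\cS}\delta^{\,p+Y_S/2}\int_b^1r^{\,k_S-p-2}\,dr .
\end{equation}

\begin{theorem}\label{thm:region}
Assume Hypothesis \ref{hyp} and fix $p\ge0$. Along any sequence $(\delta,b,\lambda)\to(0,0,0)$,
\[
\|\mu_{\delta,b,\lambda}-\pi\|_{(p)}\to0\qquad\text{if and only if}\qquad\cE_p(\delta,b)\to0 .
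\]
Equivalently, each $S\in\cS$ imposes the following condition:
\[
\begin{cases}
\text{none},&p<k_S-1,\\
\delta^{\,p+Y_S/2}\log(1/b)\to0,&p=k_S-1,\\
\delta^{\,p+Y_S/2}\,b^{-(p+1-k_S)}\to0,&p>k_S-1.
\end{cases}
\]
\end{theorem}
\begin{proof}
See Appendices \ref{app:face} and \ref{app:region}.
\end{proof}

The footprints may overlap arbitrarily, and the prior may couple all pixels. The theorem concerns a fixed model, but the protection given by blur is local and persists for large images.

\begin{proposition}\label{prop:KL}
If $k_S\ge3$ for all $S\in\cS$, then for all $\delta,b,\lambda\in(0,1]$,
\[
\operatorname{KL}(\mu\,|\,\pi^{\lambda,b})\le C_*\,n\,\delta .
\]
Here $C_*$ depends only on a lower bound for the positive entries of $A$ and on upper bounds for $k_S$, $Y_S$, $\sum_iA_{ij}(y_i+\sup|\tilde F_i'|)$ and the Lipschitz constants of $g$ in single coordinates.
\end{proposition}
\begin{proof}
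See Appendix \ref{app:upper}.
\end{proof}

\subsection{An order barrier}

The reflection scheme is chosen in \cite{MDAPZ} because it has weak order one for regular problems \cite{BGT}. One pixel with one photon is enough to prevent first-order accuracy in total variation, however the shift is tuned.

\begin{theorem}\label{thm:lower}
Assume Hypothesis \ref{hyp}, and that $k_S=Y_S=1$ for some $S\in\cS$. For $\delta\le\delta_0$ and all $b,\lambda\in(0,1]$,
\[
\|\mu-\pi^\lambda\|_{TV}\ \ge\ c\Bigl(b+\frac{\delta^{3/2}}{b+\delta}\Bigr)\ \ge\ \frac c2\,\delta^{3/4}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

By \eqref{eq:lambda}, the same bound holds against $\pi$, with a smaller constant, if $\lambda$ is at most a small multiple of $b+\delta^{3/4}$. For small $b$ this includes the choice $\lambda\asymp b^2$ of \cite{MDAPZ}. The next result shows that the exponent cannot be lowered.

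\begin{theorem}\label{thm:upper}
Assume Hypothesis \ref{hyp}, and that each row of $A$ has exactly one non-zero entry. Let $Y_*=\min_{S\in\cS}Y_S$ and fix $\gamma>0$. For $\delta\le\delta_0$, $\delta\le b\le\sqrt\delta$ and all $\lambda\in(0,1]$,
\[
\|\mu-\pi^\lambda\|_{TV}\le C\delta^{-\gamma}\Bigl(b+\frac{\delta^{1+Y_*/2}}{b}\Bigr).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\begin{remark}
Both terms are visible for $n=1$ and $U(x)=x-\log x$, where the posterior mean is $2$. Squaring \eqref{eq:alg} and taking stationary expectations gives
\[
\E X=2-\E\frac{b}{X+b}+\frac\delta2\,\E\Bigl(1-\frac1{X+b}\Bigr)^2 .
\]
The two errors have opposite signs, so they may cancel for one observable. Theorem \ref{thm:lower} shows that they cannot cancel for the law.
\end{remark}

\subsection{The Metropolised algorithm}

By R-PMALA we mean the Metropolis--Hastings chain with proposal \eqref{eq:alg} and target $\pi$. An overshoot is now almost certain to be rejected, so the chain sticks near the face.

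\begin{proposition}\label{prop:MH}
Under Hypothesis \ref{hyp}, for $\delta\le\delta_0$ and $b,\lambda\in(0,1]$, the spectral gap of R-PMALA in $L^2(\pi)$ is at most $C\min\{\delta,e^{-c\delta/b^2}\}$. In particular it is at most $Cb^2\log(2/b)$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\subsection{Related work}

The analysis of MYULA in \cite{DMP} assumes $\delta L\lesssim1$. So do the sharper bias bounds of Pedrotti and Whalley \cite{PW} and Xin and Zhang \cite{XZ}, which concern unconstrained, strongly log-concave targets. An exponent $3/4$ also occurs in \cite{XZ}, but as an upper bound arising from the non-smooth prior. The convex-analytic method of Durmus, Majewski and Miasojedow \cite{DMM} replaces $L$ by a uniform bound on the squared drift, which here again leads to $\delta=o(b^2)$. Proposition \ref{prop:KL} uses their argument, and what is new in it is a bound on the stationary drift that is independent of $b$.

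It is classical that superlinear drifts can destabilise explicit schemes and make their Metropolised versions stick \cite{RT,MSH}. Proposition \ref{prop:MH} is a quantitative boundary version of the latter effect. For singular potentials, Journel \cite{Jou} and Johnston and Monmarch\'e \cite{JM} obtain convergence by stopping or taming the scheme. Bossy and Diop \cite{BD} analyse the absolute-value Euler scheme when it is the diffusion coefficient that is irregular at the boundary. We know of no earlier characterisation of the admissible pairs $(\delta,b)$, and no earlier order barrier for \eqref{eq:alg}.

Our proofs use Lyapunov functions \cite{MT}, radial test functions in the spirit of Lamperti \cite{Lam}, and the Poisson-equation approach to stationary bias \cite{MST}. Inequality \eqref{eq:fisher} is a discrete analogue of an estimate of Bogachev and R\"ockner (see \cite[Chapter 3]{BKRS}). The main new step is the two-sided estimate of $\mu$ near the singular faces in Appendix \ref{app:face}.

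\section{Consequences for implementation}\label{sec:guide}

\subsubsection*{Choosing $\delta$ for a given $b$}
Table \ref{tab} applies Theorem \ref{thm:region} to the problems studied in \cite{MDAPZ}, with periodic boundary conditions for the blur. The Lipschitz rule asks for $\delta=O(b^2)$ in every entry. Geometric inpainting is always the worst case, since each measured pixel records exactly one photon. There, $\delta=b^{3/4}$ gives a consistent posterior mean and a divergent second moment (Lemma \ref{lem:tail}). Tuning the step by the quality of the reconstructed image can therefore give wrong uncertainty estimates.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Problem & Law & Law and mean & Law, mean and covariance\\ \hline
Poisson deblurring, $5\times5$ blur & none & none & none\\
Binomial denoising & $o\bigl(\log^{-2/Y_*}(1/b)\bigr)$ & $o\bigl(b^{2/(Y_*+2)}\bigr)$ & $o\bigl(b^{4/(Y_*+4)}\bigr)$\\
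Geometric inpainting & $o\bigl(\log^{-2}(1/b)\bigr)$ & $o(b^{2/3})$ & $o(b^{4/5})$\\ \hline
\end{tabular}
\caption{Necessary and sufficient conditions on $\delta$ for consistency as $\delta,b,\lambda\to0$. Here $Y_*$ is the smallest positive count.}
\label{tab}
\end{table}

\subsubsection*{Choosing $b$ and $\lambda$ for a given $\delta$}
Consider denoising or inpainting, and take $\lambda=\delta$. If $Y_*=1$, take $b=\delta^{3/4}$. Theorem \ref{thm:upper}, Lemma \ref{lem:erg} and \eqref{eq:lambda} then give total variation error $\varepsilon$ after $\varepsilon^{-4/3-o(1)}$ iterations from any fixed image. By Theorem \ref{thm:lower}, a stationary error $\varepsilon$ requires $\delta=O(\varepsilon^{4/3})$ for every shift. It also requires $b=O(\varepsilon)$, so the Lipschitz rule forces $\delta=O(\varepsilon^2)$. If $Y_*\ge2$, the choice $b=\delta$ needs only $\varepsilon^{-1-o(1)}$ iterations.

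\section{Conclusion}

For convex Lipschitz regularisers, the step of R-MYULA is limited by overshoot from the singular faces, and \eqref{eq:Ep} describes this limit exactly. The admissible range is always much larger than $\delta\lesssim b^2$, but a directly observed pixel with a single photon caps the order in total variation at $3/4$. The matching upper bound is proved only for denoising and inpainting, and it loses an arbitrarily small power of $\delta$. Except in Proposition \ref{prop:KL}, we have not tracked the dimension. The lower bounds concern \eqref{eq:alg} and its Metropolisation, and do not cover stabilised, underdamped, implicit or mirror schemes.

\appendix

\section{The drift and ergodicity}\label{app:erg}

\subsection{Unfolding the reflection}

For $x\in\R^n$ put $B(x)=-\sgn(x)\odot\nabla\Ulb(|x|)$ and $T(x)=x+\delta B(x)$, where $\odot$ is the componentwise product and $\sgn(0)=1$. The absolute value of the chain
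\[
X'=T(X)+\xi,\qquad\xi\sim\mathcal N(0,2\delta I_n),
\]
is R-MYULA. Its kernel is $P\psi=(H_\delta\psi)\circ T$, where $H_t=e^{t\Delta}$. We identify measures on $\R^n_+$ with their extensions that are invariant under sign changes. This preserves all the norms above. Expectations are taken with $X\sim\mu$ unless indicated otherwise. We write $\cL=\Delta+\ip B\nabla$, and use $B^0,\cL^0$ for the same objects with $b=0$.

Let $\alpha\in(0,1]$ be a lower bound for the positive entries of $A$. By Hypothesis \ref{hyp}, there is a constant $G\ge1$ such that
\begin{equation}\label{eq:B}
B(x)=\sgn(x)\odot\sum_i\frac{y_ia_i}{\ip{a_i}{|x|}+b}+v(x),\qquad\|v\|\le G .
\end{equation}
Set $R_S=\|x_S\|$. When $S\in\cS$ is fixed we write $R,k,Y$, and $N=k+Y\ge2$. We also put
\[
\Omega(t)=\{x:\ 5-t\le|x_j|\le5+t\ \text{ for all }j\notin S\},\qquad 0<t\le4 .
\]
Every footprint with a positive count contains a member of $\cS$, so
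\begin{equation}\label{eq:size}
\|B\|\le C+C\max_{S\in\cS}(R_S+b)^{-1},\qquad |B_j|\le C+C/|x_j| .
\end{equation}
All the singular terms in \eqref{eq:B} point away from the coordinate hyperplanes. Taking the inner product with $x_S/R$ gives
\begin{equation}\label{eq:push}
\|T(x)_S\|\ge R+\frac{\delta Y}{R+b/\alpha}-\delta G\qquad(R>0).
\end{equation}
By minimality, any footprint other than $S$ with a positive count contains a pixel outside $S$. Hence
\begin{equation}\label{eq:box}
\|B_{S^c}\|\le C,\qquad\|B_S\|\le C+C/R,\qquad\ip{x_S}{B_S}\le Y+CR\qquad\text{on }\Omega(4).
\end{equation}

An integrable log-concave function has exponential tails, so $U(x)\ge\kappa\|x\|-C$ for some $\kappa>0$. For $z>0$, convexity gives
\[
zF_i'(z+b)\ge zF_i'(z)\ge F_i(z+\ip{a_i}{\one})-C .
\]
Indeed, both sides of the second inequality are bounded for $z\le1$. For $z\ge1$, use the tangent at $z$ and the boundedness of $F_i'$ on $[1,\infty)$. Likewise $\ip x{\nabla g^\lambda(x)}\ge g^\lambda(x)-g^\lambda(0)\ge g(x+\one)-C$. Summing, we obtain $\ip x{\nabla\Ulb(x)}\ge U(x+\one)-C$. With \eqref{eq:B} this yields, also for $b=0$,
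\begin{equation}\label{eq:radial}
-G\|x\|\le\ip x{B(x)}\le C-\kappa\|x\| .
\end{equation}
The function $W=\sum_i\tilde F_i(\ip{a_i}{\cdot})+g^\lambda$ is Lipschitz on $\R_+^n$, and $W(x)\ge U(x+\one)-C$. Since $\pi^\lambda\propto e^{-W}\prod_i\ip{a_i}{\cdot}^{y_i}$, we have
\begin{equation}\label{eq:pi}
\pi^\lambda\le CR^Ye^{-c\|x\|}\ \text{ everywhere},\qquad\pi^\lambda\ge cR^Y\ \text{ on }\Omega(4)\cap\{R\le2\},
\end{equation}
and the same holds for $\pi$.

\subsection{A Lyapunov function that ignores moderate overshoots}

For $D\ge1$, let $\bar x$ be the projection of $x$ onto $[-D,D]^n$, let $d(x)=\|x-\bar x\|$, and define
\[
\phi_D(x)=\int_0^{d(x)}\min\{1,(t/D-M)_+\}\,dt .
\]
By \eqref{eq:B} and \eqref{eq:radial}, $\ip{x-\bar x}B\le C-\kappa\|x\|+G\sqrt nD$. We fix $M\ge2$, independently of $D$, so that this is at most $-\kappa d/2$ when $d\ge MD$. Put $M'=M+1+\sqrt n$. The function $\phi_D$ is $1$-Lipschitz, vanishes for $\|x\|\le2D$, and has a $(C/D)$-Lipschitz gradient.

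If $\delta\|B(x)\|\le D/2$, the coordinates with $|x_j|\le D/2$ stay in $[-D,D]$ under $T$, so their motion does not change $\phi_D$. The other coordinates have bounded drift by \eqref{eq:size}. Using Taylor's formula in this case, and the Lipschitz bound otherwise, we get
\begin{equation}\label{eq:lyap}
\frac{\phi_D(Tx)-\phi_D(x)}\delta\le-\frac\kappa2\one_{\{\|x\|>M'D\}}+\frac CD\one_{\{\|x\|>D\}}+2\|B\|\one_{\{\delta\|B\|>D/2\}} .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:erg}]
Since $\|B\|\le C/b$, the last term in \eqref{eq:lyap} vanishes for large $D$. Gaussian concentration gives $H_\delta e^{s\phi_D}\le\exp(s\phi_D+Cs\delta/D+s^2\delta)$. For $s=\kappa/8$ and large $D$, the function $V=e^{s\phi_D}$ therefore satisfies
\begin{equation}\label{eq:V}
PV\le e^{-c\delta}V+C_D\,\delta\,\one_{\{\|x\|\le M'D\}} .
\end{equation}
The kernel has a positive density, and compact sets are small. So there is a unique invariant law, and it integrates $V$ \cite[Theorems 15.0.1 and 14.3.7]{MT}. It is sign-invariant by uniqueness. Its image is invariant for \eqref{eq:alg}, and is the only such law by irreducibility.

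If $b\ge\delta$, we can choose $D$ independently of the parameters. Let $J=\lceil1/\delta\rceil$, and start \eqref{eq:alg} in a fixed bounded set. Each coordinate obeys $X_j'\ge X_j-\delta G+\xi_j$, so all coordinates exceed $2$ after $J$ steps with probability at least $c$. By \eqref{eq:V} and Markov's inequality, the chain is then in a fixed cube $[2,K]^n$, $K\ge3$, with probability at least $c/2$.

Let $E\subseteq[2,3]^n$. From any point of $[2,K]^n$, the driftless Gaussian walk stays in $[1,K+1]^n$ for $J$ steps and ends in $E$ with probability at least $c\Leb(E)$, by positivity of the killed heat kernel. The drift is bounded on this cube. On this event, the reciprocal likelihood ratio of the chain therefore has expectation at most $e^{CJ\delta}$ under the walk. By Cauchy--Schwarz, the $2J$-step probability of ending in $E$ is at least $c\Leb(E)^2$.

Any Borel set or its complement contains half of $[2,3]^n$. So the $2J$-step probabilities of any event, from two points of a sublevel set of $V$, differ by at most $1-c$. Also $P^{2J}V\le e^{-c}V+C$. By Harris' theorem \cite[Theorem 3.6]{Hai}, these two properties imply geometric convergence of the $2J$-step chain, with prefactor $CV(x)$ and constants depending only on those in the two properties. This proves the claim.
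\end{proof}

\section{The invariant law near a singular face}\label{app:face}

Fix $S\in\cS$. For $\rho\ge\sqrt\delta$ let $Q=(\rho^2+R^2)^{1/2}$. Suppose that $\|\nabla^j\psi\|\le CQ^{2-N-j}$ for $j=2,3,4$, and that $\delta\|u\|\le C\rho$. Then
\begin{equation}\label{eq:taylor}
\bigl|H_\delta\psi(x+\delta u)-\psi(x)-\delta\Delta\psi(x)-\delta\ip u{\nabla\psi(x)}\bigr|\le C\delta^2Q^{-N}\bigl(Q^{-1}+\|u\|\bigr)^2 .
\end{equation}
To see this, split the expression into $H_\delta\psi-\psi-\delta\Delta\psi$, the term $\delta\ip u{\nabla(H_\delta\psi-\psi)}$, and the second-order remainder in $\delta u$. These involve the fourth, third and second derivatives of $\psi$. Each is bounded using $Q(x+w)\ge Q(x)/(1+\|w\|/\rho)$ and Gaussian moments.

\begin{lemma}\label{lem:up}
For $r\ge b$,
\begin{equation}\label{eq:up}
\mu(R\le r)\le Cr^k(r+\sqrt\delta)^Y .
\end{equation}
If $b\le\sqrt\delta$, the density of $X_S$ is at most $C\delta^{Y/2}$ on the ball of radius $\sqrt\delta$, and \eqref{eq:up} holds for all $r>0$. The constants depend only on $k,Y,\alpha$ and a bound for $\|v_S\|$.
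\end{lemma}

\begin{proof}
We use only \eqref{eq:push}, in which $G\ge1$ need only bound $\|v_S\|$. Let $K\ge1/\alpha$ be a large constant, and let $K(\sqrt\delta+b)\le\rho\le\rho_1:=1/(2G)$. Define a smooth radial function $h$ of $x_S$ by
\[
\nabla h=\omega\,x_S,\qquad\omega=Q^{-N}e^{-N\rho/Q}.
\]
It grows at most logarithmically and satisfies the derivative bounds needed for \eqref{eq:taylor}. It increases with $R$. So does $H_\delta h$, because $\|z+\xi_S\|$ is stochastically increasing in $\|z\|$.

Put $u=Y/(R+\rho)-G$. Then $R+\delta u\ge0$, since $R<\delta G\le\rho$ implies $u\ge0$. By \eqref{eq:push},
\[
Ph(x)\ge H_\delta h(x_S+\delta u\,x_S/R).
\]
With $s=\rho/Q\in(0,1]$, direct calculation gives $\Delta h=\omega[-Y+Ns^2+Ns(1-s^2)]$. As $R/(R+\rho)\ge1-s$,
\[
\Delta h+\frac{YR}{R+\rho}\,\omega\ \ge\ \omega s\,[Ns+N(1-s^2)-Y]\ \ge\ \omega s\ \ge\ e^{-N}\rho\,Q^{-N-1}.
\]
After division by $\delta$, the error in \eqref{eq:taylor} is at most
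\[
C\delta(Q^{-N-2}+Q^{-N})\le CK^{-2}\rho\,Q^{-N-1}+CQ^{1-N}.
\]
Also $GR\omega\le GQ^{1-N}$. For large $K$, the identity $\E(Ph-h)=0$ thus yields
\begin{equation}\label{eq:gron}
\rho\,\E Q^{-N-1}\le C\,\E Q^{1-N}.
\end{equation}
For $\Phi(\rho)=\E Q^{1-N}$, this says that $-\Phi'\le C\Phi$. Hence $\Phi(\rho)\le C\Phi(\rho_1)\le C$, and \eqref{eq:gron} gives $\mu(R\le\rho)\le C\rho^N$. This last bound is trivial for $\rho>\rho_1$. Taking $\rho=2Kr$ proves \eqref{eq:up} for $r\ge\max\{b,\sqrt\delta\}$.

Finally let $b\le\sqrt\delta$ and $\|z\|\le\sqrt\delta$. By invariance and $\|T(x)_S\|\ge R-\delta G$, the density of $X_S$ at $z$ is
\[
(4\pi\delta)^{-k/2}\,\E e^{-\|z-T(X)_S\|^2/(4\delta)}\le C\delta^{-k/2}\,\E e^{-R^2/(8\delta)}\le C\delta^{Y/2}.
\]
This also covers the remaining values of $r$.
\end{proof}

From now on, an integral whose lower limit exceeds its upper limit is zero. Since $z^{-q}=C_q\int_z^{2z}r^{-q-1}dr$ for $q>0$, Lemma \ref{lem:up} gives
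\begin{equation}\label{eq:neg}
\E\bigl[(R+b)^{-q};\,R+b\le t\bigr]\le C\int_b^{2t}r^{k-q-1}(r+\sqrt\delta)^Y\,dr .
\end{equation}
We also fix a smooth even function $\zeta$ that is non-increasing on $[0,\infty)$, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$.

\begin{lemma}\label{lem:low}
There is a constant $\varepsilon_0>0$ with the following property. If $\delta\le\delta_0$, $b\le\sqrt\delta$ and $\|\mu-\pi^\lambda\|_{TV}\le\varepsilon_0$, then for every Borel set $E\subseteq\{z\in\R^k:\|z\|\le\sqrt\delta\}$,
\[
\mu\bigl(\{x_S\in E\}\cap\Omega(2)\bigr)\ge c\,\delta^{Y/2}\Leb(E).
\]
\end{lemma}

\begin{proof}
Take $\rho=\sqrt\delta$, and constants $K\ge1$ and $\ell<1$ with $K\sqrt\delta\le\ell$. Let $\chi(x_{S^c})\in[0,1]$ be smooth, equal to $1$ on $\Omega(1/2)$ and supported in $\Omega(1)$. Put
\[
\psi=h\chi,\qquad h=-\int_R^\infty t(\delta+t^2)^{-N/2}\zeta(t/\ell)\,dt .
\]
We have $|h|\le CQ^{1-N}$, and $\psi$ satisfies the derivative bounds for \eqref{eq:taylor} uniformly in $\ell$. Since $\psi\le0$, we have $P\psi-\psi\le0$ outside $\Omega(1)\cap\{R\le2\ell\}$.

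On $\Omega(1)\cap\{K\sqrt\delta\le R\le2\ell\}$ we use
\[
\Delta h=Q^{-N}\bigl[(N\delta Q^{-2}-Y)\,\zeta(R/\ell)+(R/\ell)\,\zeta'(R/\ell)\bigr].
\]
Together with \eqref{eq:box} and \eqref{eq:taylor}, this gives
\[
\delta^{-1}(P\psi-\psi)\le-w+C\delta Q^{-N-2}+CQ^{1-N},\qquad w=\chi\,Q^{-N}(R/\ell)\,|\zeta'(R/\ell)| .
\]
By Lemma \ref{lem:up}, the last two terms contribute at most $C/K^2+C\ell$ in expectation over this region. By \eqref{eq:pi}, $\pi^\lambda(w)\ge c_0>0$ independently of $\ell$, so $\mu(w)\ge c_0-C\ell^{-N}\varepsilon_0$. Choose $\ell$ small and $K$ large, and then $\varepsilon_0$ and $\delta_0$ small. Invariance now forces
\begin{equation}\label{eq:core}
\E[P\psi-\psi;\,\mathcal C]\ge c_0\delta/2,\qquad\mathcal C=\Omega(1)\cap\{R<K\sqrt\delta\}.
\end{equation}

For $x\in\mathcal C$, a displacement $z$ increases $h$ by at most $\delta^{1-N/2}\log(1+K+\|z_S\|/\sqrt\delta)$. The change in $\chi$ contributes at most $C\delta^{(1-N)/2}\|z_{S^c}\|$. By \eqref{eq:box} and Jensen's inequality,
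\[
P\psi-\psi\le C\delta^{1-N/2}\log(2+\sqrt\delta/R)\qquad\text{on }\mathcal C .
\]
Lemma \ref{lem:up} gives $\E[\log^2(2+\sqrt\delta/R);\mathcal C]\le C\delta^{N/2}$. So Cauchy--Schwarz and \eqref{eq:core} imply $\mu(\mathcal C)\ge c\delta^{N/2}$.

By Lemma \ref{lem:up} again, at least half of this mass has $R\ge\eta\sqrt\delta$ for a small constant $\eta$. At such points $\|T(x)_S\|\le C\sqrt\delta$ and $\|T(x)_{S^c}-x_{S^c}\|\le C\delta$. One further step lands in $\{x_S\in E\}\cap\Omega(2)$ with probability at least $c\delta^{-k/2}\Leb(E)$. Invariance completes the proof.
\end{proof}

\section{Proof of the consistency criterion}\label{app:region}

Let $\tau_p(D)=\E[\|X\|^p;\,\|X\|>D]$.

\begin{lemma}\label{lem:tail}
Fix $p\ge0$ and let $\delta\le\delta_0$. For all $D\ge1$,
\begin{equation}\label{eq:tailup}
\tau_p(D)\le C/D+C\cE_p .
\end{equation}
If also $\|\mu-\pi^\lambda\|_{TV}\le\varepsilon_0$, then for all sufficiently large $D$, with $c$ independent of $D$,
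\begin{equation}\label{eq:taillow}
\tau_p(D)\ge c\,\cE_p-C_D\sqrt\delta\log(1/\delta).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Upper bound.} The second-order Taylor remainder of $\phi_D$ between $z$ and $z+\xi$ is at most $C\|\xi\|^2/D$. It vanishes if $\|z\|\le D$ and $\|\xi\|\le D$. By symmetry of $\xi$, $\mathbb P(\|TX\|>D)\le2\tau_0(D)$. Hence
\[
\E\phi_D(X')-\E\phi_D(TX)\le C\delta\bigl(\tau_0(D)/D+e^{-D}\bigr).
\]
Adding the expectation of \eqref{eq:lyap} and using invariance, we find
\begin{equation}\label{eq:rec}
\tau_0(M'D)\le C\tau_0(D)/D+Ce^{-D}+C\,\E\bigl[\|B\|;\,\delta\|B\|>D/2\bigr].
\end{equation}
By \eqref{eq:size}, there is a constant $D_0$ such that $\delta\|B\|>D_0/2$ implies $R_S+b\le\delta$ and $\|B\|\le C/(R_S+b)$ for some $S$. Then \eqref{eq:neg} gives
\[
\delta^p\,\E\bigl[\|B\|^{p+1};\,\delta\|B\|>D_0/2\bigr]\le C\cE_p .
\]
This proves \eqref{eq:tailup} for $p=0$.

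For $p>0$ let $I(t)=\int_t^\infty s^{p-1}\tau_0(s)\,ds$, which is finite by Lemma \ref{lem:erg}. Integrating \eqref{eq:rec} against $D^{p-1}$ gives
\[
I(M't)\le CI(t)/t+C/t+C\cE_p\qquad(t\ge D_0).
\]
As $I(t)\le I(M't)+Ct^p$, one large fixed value of $t$ shows that $I(0)\le C(1+\cE_p)$. Substituting this back gives $I(M't)\le C/t+C\cE_p$. Now \eqref{eq:tailup} follows from $\tau_p(2t)\le CI(t)$.

\emph{Lower bound.} The function $(\|x\|-t)_+$ is convex, so $\E(\|TX\|-t)_+\le\E(\|X\|-t)_+$ by Jensen's inequality and invariance. Also $\|Tx\|\ge\|x\|-\delta G$ by \eqref{eq:radial}. Therefore
\[
\delta G\,\tau_0(t)\ge\E\bigl[(\|TX\|-t)_+;\,\|X\|\le t\bigr].
\]
Fix $S$, and let $t\ge D\ge G+7\sqrt n$. If $x\in\Omega(2)$ and $b\le R\le\alpha\delta/(8t)$, then $\|x\|\le t$, and $\|Tx\|-t\ge\alpha\delta/(4R)$ by \eqref{eq:push}. If this range of $R$ is non-empty then $b\le\sqrt\delta$, so Lemma \ref{lem:low} applies. In all cases,
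\[
\tau_0(t)\ge c\,\delta^{Y/2}\int_b^{\alpha\delta/(8t)}r^{k-2}\,dr .
\]
For $p>0$, insert this in $\tau_p(D)\ge p\int_D^\infty t^{p-1}\tau_0(t)\,dt$ and exchange the integrals. For every $p\ge0$ we obtain
\[
\tau_p(D)\ge c\,\delta^{p+Y/2}\int_b^{\alpha\delta/(16D)}r^{k-p-2}\,dr .
\]
Extending the integral up to $1$ adds at most $C_D\sqrt\delta\log(1/\delta)$ to the right side. Averaging over $S$ gives \eqref{eq:taillow}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:region}]
Suppose that $\|\mu-\pi\|_{(p)}\to0$. By \eqref{eq:lambda}, inequality \eqref{eq:taillow} eventually applies. It gives $c\limsup\cE_p\le\int_{\|x\|>D}\|x\|^p\,d\pi$ for every large $D$, so $\cE_p\to0$.

Conversely, suppose that $\cE_p\to0$. Splitting the integrals at $r=\delta$ shows that $\cE_0\le\cE_p+C\sqrt\delta\log(1/\delta)\to0$. By \eqref{eq:tailup}, the laws $\mu$ are tight, and it suffices to prove convergence in total variation. By \eqref{eq:size} and \eqref{eq:neg}, for large $K$,
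\begin{equation}\label{eq:UI}
\E\bigl[\|B\|;\,\|B\|>K\bigr]\le C/K+C\cE_0 .
\end{equation}
In particular $\E\|B\|$ is bounded along the sequence.

\emph{Compactness.} Iterating $\mu=H_\delta T_\#\mu$ gives
\begin{equation}\label{eq:duh}
\mu=H_{J\delta}\mu+\sum_{l=1}^JH_{l\delta}(T_\#\mu-\mu).
\end{equation}
The $l$th summand has norm at most $C\delta\,\E\|B\|/\sqrt{l\delta}$, so $\|\mu-H_{J\delta}\mu\|_{TV}\le C\sqrt{J\delta}$. Let $\mu\to\nu$ weakly along a subsequence. For $t>0$ and $J=\lceil t/\delta\rceil$, Scheff\'e's lemma gives $H_{J\delta}\mu\to H_t\nu$ in total variation. As $t$ is arbitrary, the subsequence is Cauchy in total variation. So it converges to $\nu$ in that norm, and $\nu$ has a density.

\emph{The limiting equation.} For $\psi\in C_c^\infty(\R^n)$,
\[
\bigl|\delta^{-1}(P\psi-\psi)-\cL\psi\bigr|\le C_\psi\bigl(\delta+\|B\|\min\{1,\delta+\delta\|B\|\}\bigr).
\]
By \eqref{eq:UI} and invariance, $\E\cL\psi\to0$. Let $\mathcal O=\{x:R_S>0\text{ for all }S\in\cS\}$. On $\mathcal O$ the density $\pi$ is positive and locally Lipschitz. Moreover $B\to\nabla\log\pi$ almost everywhere, with locally uniform bounds, because $\nabla g^\lambda\to\nabla g$ wherever $g$ is differentiable. Hence
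\[
\int\bigl(\Delta\psi+\ip{\nabla\log\pi}{\nabla\psi}\bigr)\,d\nu=0\qquad\text{for all }\psi\in C_c^\infty(\mathcal O).
\]

\emph{Identification.} A measure solving such an equation with locally bounded drift has a density in $W^{1,q}_{\rm loc}$ for all $q<\infty$ \cite[Chapter 1]{BKRS}. Thus $u=d\nu/d\pi$ is a non-negative weak solution of $\operatorname{div}(\pi\nabla u)=0$ on $\mathcal O$. Test with $\chi^2/(1+u)$, where $\chi$ is Lipschitz and compactly supported in $\mathcal O$. Cauchy--Schwarz gives
\[
\int\chi^2\frac{\|\nabla u\|^2}{(1+u)^2}\,d\pi\le4\int\|\nabla\chi\|^2\,d\pi .
\]
Take $\chi=\zeta(\|x\|/D)\prod_S\chi_\eta(R_S)$, where $\chi_\eta(r)$ rises from $0$ at $\eta^2$ to $1$ at $\eta$, linearly in $\log r$. By \eqref{eq:pi} and $N\ge2$, the right side is at most $C/D^2+C/\log(1/\eta)$. Letting $\eta\to0$ and $D\to\infty$ shows that $u$ is constant on each open orthant. By sign invariance $u=1$. So every subsequential limit equals $\pi$.
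\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may take $S=\{1\}$ and assume that $\|\mu-\pi^\lambda\|_{TV}\le\varepsilon_0$. Let $\chi(x_{S^c})\in[0,1]$ be smooth, equal to $1$ on $\Omega(2)$ and supported in $\Omega(3)$. For $2\sqrt\delta<\ell\le1$ put
\[
\psi=\zeta(x_1/\ell)\,\chi,\qquad Q=(\ell^2+x_1^2)^{1/2}.
\]
We compare $P\psi-\psi$ with $\delta\cL\psi$ on three regions.
\begin{itemize}
\item Outside $\Omega(4)$, we have $\psi=\cL\psi=0$ and $0\le P\psi\le\one_{\{\delta\|B\|>1/2\}}+C\delta^2$. By \eqref{eq:size} and Lemma \ref{lem:up}, the event in the indicator has probability at most $C\delta^{3/2}$. It is empty if $b\ge\delta^{3/4}$.
\item On $\Omega(4)\cap\{|x_1|\ge\ell/2\}$, the difference is $O(\delta^2(Q^{-4}+Q^{-2}))$, by \eqref{eq:box} and \eqref{eq:taylor} with $\rho=\ell$ and $N=2$.
\item On $\Omega(4)\cap\{|x_1|<\ell/2\}$, we have $\psi=\chi$ and $\cL\psi=\cL\chi$. As $B_{S^c}$ is bounded, the difference is $-P(\chi-\psi)+O(\delta^2)$.
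\end{itemize}
Let $\Gamma\ge0$ be the integral of $P(\chi-\psi)$ against $\mu$ over the third region. Invariance gives
\begin{equation}\label{eq:bal}
\E\cL\psi=\Gamma/\delta+O\bigl(\delta\,\E Q^{-4}+\delta\ell^{-2}+\sqrt\delta\,\one_{\{b<\delta^{3/4}\}}\bigr).
\end{equation}
Integration by parts gives $\pi^\lambda(\cL^0\psi)=0$. Both $\cL\psi$ and $\cL^0\psi$ are bounded by $C\ell^{-2}$. Let $i$ be the unique detector with $S_i=\{1\}$ and $y_i>0$, and put $\beta=b/A_{i1}$. On $\Omega(4)$,
\begin{equation}\label{eq:diff}
B-B^0=-\frac{\sgn(x_1)\,\beta}{|x_1|(|x_1|+\beta)}\,e_1+O(b).
\end{equation}

\emph{Case $b<\delta^{3/4}$.} Take $\ell=\eta\delta/(b+\delta)\in[\eta\delta^{1/4}/2,\eta]$, with a small constant $\eta\le\alpha/8$. Let $\delta$ be small in terms of $\eta$. If $x\in\Omega(2)$ and $0<|x_1|\le\delta/(8\ell)$, then \eqref{eq:push} gives $|T(x)_1|\ge4\ell-\delta G\ge3\ell$. Hence $P(\chi-\psi)(x)\ge1/2$. Since $\delta/(8\ell)\le\sqrt\delta$, Lemma \ref{lem:low} yields $\Gamma\ge c\delta^{3/2}/\ell$.

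Lemma \ref{lem:up} gives $\E Q^{-4}\le C\ell^{-2}$ and $\mu(|x_1|\le2\ell)\le C\ell^2$. By \eqref{eq:diff}, the latter implies $|\E(\cL-\cL^0)\psi|\le Cb/\ell$. So \eqref{eq:bal} gives, with constants independent of $\eta$,
\[
C\ell^{-2}\|\mu-\pi^\lambda\|_{TV}\ \ge\ \E\cL^0\psi\ \ge\ \frac{\sqrt\delta}\ell\Bigl(c-\frac{Cb}{\sqrt\delta}-\frac{C\sqrt\delta}\ell-C\ell\Bigr).
\]
Choosing $\eta$ and then $\delta_0$ small makes the bracket at least $c/2$. Thus $\|\mu-\pi^\lambda\|_{TV}\ge c\delta^{3/2}/(b+\delta)$. In this case $b\le2\delta^{3/2}/(b+\delta)$, so the claim follows.

\emph{Case $b\ge\delta^{3/4}$.} The singular term in \eqref{eq:diff} has the same sign as $\partial_1\psi$. By \eqref{eq:pi},
\[
\pi^\lambda(\cL\psi)=\int\ip{B-B^0}{\nabla\psi}\,d\pi^\lambda\ge\frac{cb}{\ell+b}-Cb\ell .
\]
Fix a small constant $\ell$ for which this is at least $cb/4$. Now $\delta\|B\|\le C\delta^{1/4}\le\ell/4$, so a Gaussian tail bound gives $\Gamma=O(\delta^2)$. By \eqref{eq:bal}, $\E\cL\psi=O(\delta)$. Hence $\|\mu-\pi^\lambda\|_{TV}\ge cb-C\delta\ge cb/2$ for small $\delta$. In this case $b\ge\delta^{3/2}/(b+\delta)$, which finishes the proof.
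\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:MH}]
We work on $\R_+^n$. By \eqref{eq:size} and \eqref{eq:pi}, $\pi(\|B\|)\le C$. The Dirichlet form of $\min\{x_1,1\}$ is therefore at most $C\delta+C\pi(\min\{1,\delta^2\|B\|^2\})\le C\delta$. Its variance is a positive constant, so the gap is at most $C\delta$.

For the second bound we may assume that $\delta/b^2$ is large, so that $b$ is small. Fix $S\in\cS$ and let $E=\Omega(1)\cap\{R\le b\}$. Then $cb^N\le\pi(E)\le1/2$. By \eqref{eq:push}, there is $D=c\delta/b\ge4(b+\delta G)$ with $\|T(x)_S\|\ge2D$ almost everywhere on $E$. So the stationary flow from $E$ to $\{R\le D\}\setminus E$ is at most $C\pi(E)e^{-cD^2/\delta}$.

By reversibility, the flow from $E$ to $\{R>D\}$ equals the flow back. A proposal from $\{R>D\}$ to $E$ requires $\|\xi_S\|\ge R/2$. By \eqref{eq:pi}, this flow is at most
\[
C\int_{R>D}e^{-cR^2/\delta}\,d\pi\le C\delta^{N/2}e^{-cD^2/(2\delta)}.
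\]
Testing with $\one_E$ bounds the gap by $C(\delta/b^2)^{N/2}e^{-c\delta/b^2}$. The polynomial factor is absorbed by decreasing $c$. The last assertion follows by using the first bound when $\delta\le Cb^2\log(2/b)$ and the second otherwise.
\end{proof}

\section{Proofs of the upper bounds}\label{app:upper}

\begin{lemma}\label{lem:ent}
For all $\delta,b,\lambda\in(0,1]$,
\begin{align}
\int\frac{\|\nabla\mu\|^2}\mu\,dx&\le\E\|B\|^2,\label{eq:fisher}\\
\operatorname{KL}(\mu\,|\,\pi^{\lambda,b})&\le\frac\delta2\,\E\|B\|^2.\label{eq:KL}
\end{align}
\end{lemma}

\begin{proof}
Let $\Ent(\nu)=\int\nu\log\nu$. Heat flow is the Wasserstein gradient flow of $\Ent$ \cite[Chapter 11]{AGS}. Along it, $\Ent$ decreases at a rate equal to the Fisher information, and this rate is non-increasing. Moreover, for laws $\nu,\eta$ with finite second moments and $\Ent(\eta)<\infty$,
\begin{equation}\label{eq:EVI}
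2\int_0^\delta\bigl(\Ent(H_s\nu)-\Ent(\eta)\bigr)\,ds\le W_2^2(\nu,\eta)-W_2^2(H_\delta\nu,\eta).
\end{equation}
Take $\nu=T_\#\mu$, so that $H_\delta\nu=\mu$. For $\eta=\mu$, the left side is at least $\delta^2\int\|\nabla\mu\|^2/\mu$, and the right side is at most $\delta^2\E\|B\|^2$. This is \eqref{eq:fisher}.

For $\eta=\pi^{\lambda,b}$ we follow \cite{DMM}. The left side of \eqref{eq:EVI} is at least $2\delta(\Ent(\mu)-\Ent(\eta))$. Couple $\mu$ and $\eta$ optimally on $\R_+^n$, and give both points the same random signs. The resulting pair $(X,X^*)$ is optimal on $\R^n$, because $|\cdot|$ is $1$-Lipschitz. Convexity on each orthant gives
\[
\|TX-X^*\|^2\le\|X-X^*\|^2+2\delta\bigl(\Ulb(|X^*|)-\Ulb(|X|)\bigr)+\delta^2\|B(X)\|^2 .
\]
Taking expectations and substituting in \eqref{eq:EVI} proves \eqref{eq:KL}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:KL}]
The envelope $g^\lambda$ inherits the coordinatewise Lipschitz constants of $g$. So $|v_j|$ and $\|v_S\|$ are bounded in terms of the listed quantities. For $k_S\ge3$, inequality \eqref{eq:neg} gives $\E(R_S+b)^{-2}\le C_*$. By \eqref{eq:B} and Minkowski's inequality, $\E B_j^2\le C_*$ for each $j$, after enlarging $C_*$. Now apply \eqref{eq:KL}.
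\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
It suffices to prove the bound with $3\gamma$ in place of $\gamma$, for $\gamma\in(0,1/2)$. Let $Y_j\ge0$ be the total count at pixel $j$, and put $\Lambda=\log(1/\delta)+\delta^{Y_*/2}/b$. By \eqref{eq:size} and \eqref{eq:neg}, $\E\|B\|^2\le C\Lambda$.

\emph{Step 1: regularity of $\mu$.} The density $\mu$ is a Gaussian convolution, and $B$ is bounded and Lipschitz on each open orthant. So $\sigma=-\operatorname{div}(B\mu)$ is a finite measure of total mass zero. Its absolutely continuous part is $\mu\,\Delta\Ulb(|x|)-\ip B{\nabla\mu}$, in which the first term is non-negative. Its singular part lies on the coordinate hyperplanes. Writing $\mu_j$ for the density of $X_j$, and bounding the negative part of $\sigma$, we get
\[
\|\sigma\|_{TV}\le2\int\|B\|\,\|\nabla\mu\|\,dx+4\sum_j\mu_j(0)\sup|B_j| .
\]
The integral is at most $\E\|B\|^2$, by Cauchy--Schwarz and \eqref{eq:fisher}. If $Y_j>0$, the $j$th summand is at most $C\delta^{Y_j/2}/b$ by Lemma \ref{lem:up}. If $Y_j=0$, then $|B_j|\le G$ and $\mu_j(0)\le\int|\partial_j\mu|\le C\sqrt\Lambda$. Hence $\|\sigma\|_{TV}\le C\Lambda$.

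For smooth bounded $\varphi$ with bounded derivatives, Taylor's formula gives
\begin{equation}\label{eq:sig}
(T_\#\mu-\mu)(\varphi)=\delta\,\sigma(\varphi)+O\bigl(\delta^2\Lambda\|\nabla^2\varphi\|_\infty\bigr).
\end{equation}
By duality, $\|\Delta H_{l\delta}(T_\#\mu-\mu)\|_{L^1}\le C\Lambda(l^{-1}+l^{-2})$. Using \eqref{eq:duh} with $J=\lceil1/\delta\rceil$, we conclude that $\|\Delta\mu\|_{L^1}\le C\Lambda\log(1/\delta)$.

\emph{Step 2: the Poisson equation.} Since the counts are integers, $\pi^\lambda\propto e^{-W}\prod_jx_j^{Y_j}$ is the image of
\[
\hat\pi\propto e^{-\hat W}\ \text{ on }\ \prod_j\R^{Y_j+1},\qquad\hat W(w)=W(\|w_1\|,\dots,\|w_n\|),
\]
under $w\mapsto(\|w_j\|)_j$. This lifting removes the singularity, as $\hat W$ is globally Lipschitz. By \eqref{eq:radial}, $\ip w{\nabla\hat W}\ge\kappa\|w\|-C$. For smooth potentials this condition implies a Poincar\'e inequality \cite[Corollary 1.6]{BBCG}. We apply that result to a mollification of $\hat W$ at $\lambda=1$. All the potentials $\hat W$ are uniformly bounded perturbations of this one, so the measures $\hat\pi$ have a common Poincar\'e constant.

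Let $|\varphi|\le1$ be measurable on $\R_+^n$, and extend it to both larger spaces by symmetry. By the Lax--Milgram theorem there is a unique mean-zero $\Psi\in H^1(\hat\pi)$, of norm at most $C$, such that
\[
\Delta\Psi-\ip{\nabla\hat W}{\nabla\Psi}=\varphi-\pi^\lambda(\varphi).
\]
The drift and the right side are bounded. Interior $W^{2,q}$ estimates and Sobolev embedding \cite[Chapters 8 and 9]{GT} bound the $C^{1,1-\gamma}$ norm of $\Psi$ on any unit ball by $C(1+\|\Psi\|_{L^2})$, where the $L^2$ norm is taken on the doubled ball. In particular $\Psi$ is uniformly bounded on any fixed ball.

Outside a fixed ball, the operator maps $\|w\|$ to a function at most $-\kappa/2$. For large $C$, the functions $\pm\Psi-C\|w\|$ are therefore subsolutions there, and are negative on the boundary sphere. Testing with their positive parts, which lie in $H^1(\hat\pi)$, shows that these parts vanish. Hence $|\Psi|\le C(1+\|w\|)$, and the $C^{1,1-\gamma}$ norm of $\Psi$ on the ball of radius $2D$ is at most $CD$ for $D\ge1$.

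By uniqueness, $\Psi$ is invariant under orthogonal maps in each block. Fix a unit vector $\hat e_j$ in each block, and put $\psi_0(x)=\Psi(x_1\hat e_1,\dots,x_n\hat e_n)$. Then $\psi_0$ has the same H\"older bounds, is even in each coordinate, and solves $\cL^0\psi_0=\varphi-\pi^\lambda(\varphi)$ off the coordinate hyperplanes. Since $\partial_j\psi_0=O(|x_j|^{1-\gamma})$ locally, $\Delta\psi_0$ is locally integrable and has no singular part on these hyperplanes.

\emph{Step 3: the bias.} Let $D=\delta^{-\gamma}$ and $\psi=\psi_0\,\zeta(\|x\|/D)$. The $C^{1,1-\gamma}$ norm of $\psi$ is at most $CD$. As $|\ip x{B^0}|\le C+G\|x\|$, the function $\cL^0\psi$ is bounded by $C$. For $b\ge\delta$ every $\cE_p$ is bounded, so \eqref{eq:tailup} bounds all moments of $\mu$, and $\tau_0(D)\le C\delta$. Thus
\begin{equation}\label{eq:one}
|\mu(\varphi)-\pi^\lambda(\varphi)|\le|\E\cL^0\psi|+C\delta .
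\end{equation}

We have $|\partial_j\psi|\le CD\min\{1,|x_j|^{1-\gamma}\}$ and
\[
|B_j-B_j^0|\le Cb+\frac{Cb\,\one_{\{Y_j>0\}}}{|x_j|(|x_j|+b)} .
\]
If $Y_j>0$, Lemma \ref{lem:up} gives $\mu(|x_j|\le r)\le Cr$ for all $r>0$. Therefore
\begin{equation}\label{eq:two}
|\E(\cL-\cL^0)\psi|\le CDb\Bigl(1+\int_0^1\frac{r^{-\gamma}}{r+b}\,dr\Bigr)\le C\delta^{-2\gamma}b .
\end{equation}

Finally, invariance and \eqref{eq:sig}, applied to $H_\delta\psi$, give
\[
0=\int_0^\delta(\Delta\mu)(H_t\psi)\,dt+\delta\,\sigma(H_\delta\psi)+O\bigl(\delta^2\Lambda\|\nabla^2H_\delta\psi\|_\infty\bigr).
\]
The H\"older bound implies $\|H_t\psi-\psi\|_\infty\le CD\delta^{1-\gamma/2}$ for $t\le\delta$, and $\|\nabla^2H_\delta\psi\|_\infty\le CD\delta^{-\gamma/2}$. By Step 1,
\begin{equation}\label{eq:three}
|\E\cL\psi|=|(\Delta\mu+\sigma)(\psi)|\le C\delta^{1-3\gamma/2}\Lambda\log(1/\delta).
\end{equation}
Combine \eqref{eq:one}--\eqref{eq:three}, use $\delta\le b$, and take the supremum over $\varphi$.
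\end{proof}

\end{document}
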